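\documentclass{article}

\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\obsdata}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Instance-optimal recovery of measure flows\\ by one feedback-driven sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

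\begin{document}

\maketitle

\begin{abstract}
We consider a flow of probability measures of finite transport action, observed by one localized sensor whose position and width change at speed at most $V$. Mis and de Hoop showed that one moving sensor gives linearized observability on a finite-dimensional Bayes Hilbert subspace, with a trajectory designed from the unknown flow. We determine what a flow-dependent trajectory can achieve with no finite-dimensional reduction, and we show that such a trajectory can be generated from the readings alone.

To each probability measure we attach an explicit covering functional $\Psi_V$. One causal feedback rule recovers every flow of bounded kinetic energy, in the Wasserstein distance $W_1$, with error $O((\log V)^7(\Psi_V(\rho_t)+1/V))$. The estimate extends to noisy data and to all flows of finite action. Conversely, unless $\rho_t$ is a point mass, no rule has error below $V^{-o(1)}\Psi_V(\rho_t)$ on all flows within distance $\Psi_V(\rho_t)$ of $\rho$. This holds even if the rule is designed for $\rho$ and receives exact data in continuous time. For measures of intrinsic dimension $k\ge1$, the optimal error is $V^{-1/k+o(1)}$ in every ambient dimension $d$.

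Dependence on the flow is essential. On smooth positive flows with a bounded number of clusters, feedback achieves error $V^{-1+o(1)}$, whereas every trajectory fixed in advance has worst-case error at least $V^{-1/d-\varepsilon}$.
\end{abstract}

\tableofcontents

\section{Introduction}

We consider the problem of following a time-dependent probability law $\rho_t$ in dimension $d$ with one mobile sensor. The sensor has a position $y(t)$ and a width $\delta(t)$, which change at speed at most $V$. At each time it reports the single number
\[
    \int \kappa\Bigl(\frac{x-y(t)}{\delta(t)}\Bigr)\,\d\rho_t(x),
\]
up to an error $\eta\ge0$, where $\kappa$ is a smooth bump. No evolution equation is known. Different times are linked only by a bound on the transport action.

\citet{MisDeHoop} formulated the recovery of measure flows from moving bump sensors in Bayes Hilbert coordinates. For each path in a known finite-dimensional subspace, they constructed a single-sensor trajectory along which the linearized problem is observable. As they point out, that trajectory is built from the path one wants to recover, and their reconstruction estimate in the full space needs a further stability hypothesis. Two questions remain. How accurately can a given flow be recovered when the trajectory is tailored to it? Can a sensor that does not know the flow reach the same accuracy?

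We answer both questions. Let $m_n(\ell;\mu)$ be the least $\mu$-mass left uncovered by $n$ balls of radius $\ell$, and define the \emph{tracking complexity}
\[
    \Psi_{V,\eta}(\mu)
    :=
    \sup_{n\ge1,\ 0<\ell\le1}
    \ell\,\min\Bigl\{m_n(\ell;\mu),\ n\Bigl(\frac{\sqrt{m_n(\ell;\mu)}}{V}+\eta\Bigr)\Bigr\}.
\]
Theorem~\ref{thm:upper} gives one feedback rule such that, for every flow of bounded kinetic energy and every $t\ge1$,
\[
    W_1(\hat\rho_t,\rho_t)\lesssim(\log V)^7\bigl(\Psi_{V,\eta}(\rho_t)+V^{-1}+\eta\bigr).
\]
This is a global nonlinear estimate. It needs no density bounds, smoothness, or reduced model, and it involves only the complexity of the current state. Theorem~\ref{thm:lower} shows that it is sharp near every individual flow whose current state is not a point mass. The gap is a factor $V^{o(1)}$, and only a power of $\log V$ for the standard bump. Thus a sensor that finds its way from its own readings does essentially as well as one designed with knowledge of the flow.

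For a measure of dimension $k\ge1$, the complexity is of order $(V^{-1}+\eta)^{1/k}$. Trajectories fixed in advance cannot exploit such structure. By Theorem~\ref{thm:prescribed}, they need speed nearly $r^{-d}$ to reach accuracy $r$, even on flows with boundedly many clusters. With feedback, speed $r^{-1}$ suffices up to logarithms.

The main difficulty in the upper bound is that readings become stale, while the choice of where to look must be made from those stale readings. We show that the square roots of the readings at scale $\ell$ drift in $\ell^2$ at a rate bounded by $C/\ell$ times the speed of the flow. This remains true when each reading is taken at a different time. Heavy and light parts of the measure can therefore be searched on separate clocks.

The main difficulty in the lower bound is that a wide sensor sees almost every perturbation, and a feedback rule can react to any nonzero signal. We first make the signal very small by matching moments. We then cancel it exactly with a small \emph{escort} mass that travels with the sensor.

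Our model differs from that of \citet{MisDeHoop} in two main respects. First, the width is adjustable during the experiment. We show that a single smooth sensor has no polynomial rate without this freedom, and that finitely many sensors with one fixed spline kernel can simulate it. Second, we measure error in $W_1$, since the flows of interest may concentrate. We do not use spatial smoothness, and our lower bounds are not claimed for classes with a fixed Sobolev bound.

Section~\ref{sec:setting} defines flows, feedback rules, and the tracking complexity. Section~\ref{sec:upper} constructs the universal rule and proves the recovery estimate. Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:restricted} treats prescribed trajectories and fixed kernels.

\subsection{Related work}

Transport regularization of dynamic inverse problems for measures was developed by \citet{BrediesFanzon}. The mobile-sensor problem, and the idea of adapting a single trajectory to the flow, come from \citet{MisDeHoop}. Sampling along prescribed trajectories has been studied for bandlimited fields \citep{UnnikrishnanVetterli,GrochenigEtAl}, and sensor motion has been designed for filtering with a model of the dynamics \citep{MeiBruntonKutz,MulaEtAl}. For linear problems on convex symmetric classes, adaptive measurements improve the worst-case error by at most a constant factor \citep{GalMicchelli}; see \citet{KriegUllrich} for a recent survey. Our bounds concern individual flows, and the gain from feedback occurs on classes that are not convex.

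The closest static result is due to \citet{IndykPrice}. They recover a measure on a grid in $W_1$, up to its best $n$-point approximation error, from linear sketches that need not be localized. Their decoder refines heavy cells from coarse to fine scales, and our scans borrow this idea. In the dynamic setting, \citet{AcharyaMount} track $n$ labelled moving points by zooming with ball queries, with a worst-case optimal guarantee in relative entropy. Our sensor sees only unlabelled mass and must travel between queries. We are not aware of an earlier characterization of the attainable error for each individual flow.

Several ingredients are classical. Covering numbers that ignore a prescribed amount of mass govern the convergence of empirical measures \citep{Dudley,WeedBach}. Lemma~\ref{lem:multiscale} is a version of the multiscale bounds for $W_1$ \citep{ShirdhonkarJacobs}, proved by a sampling argument in the manner of \citet{FrazierJawerth}. Finite differences and moment matching are standard sources of lower bounds in super-resolution and mixture estimation \citep{Donoho,WuYang}.

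\section{Measure flows and feedback sensing}
\label{sec:setting}

This section fixes the model and establishes the properties of the tracking complexity that we need. We work on the torus $\Omega=\mathbb R^d/\mathbb Z^d$, with distance $|x-x'|$ and open balls $B(x,r)$. The probability measures on $\Omega$ form the set $\mathcal P(\Omega)$, with Wasserstein distances $W_1\le W_2$. Unless stated otherwise, constants $c,C$ depend only on $d$ and the sensor kernel.

\subsection{Flows of finite action}

\begin{definition}[Flow]
    A \emph{flow} is a curve $\rho:[0,T]\to\mathcal P(\Omega)$ that is absolutely continuous for $W_2$ and whose metric derivative $|\rho'|$ lies in $L^2(0,T)$. It has \emph{speed at most $u$} if $|\rho'|\le u$ almost everywhere.
\end{definition}

\begin{proposition}[Representation by random curves \citep{Lisini}]
    \label{prop:lisini}
    For every flow there is a random absolutely continuous curve $X$ in $\Omega$ such that $X_t$ has law $\rho_t$ for all $t$, and $\E|\dot X_t|^2=|\rho'|^2(t)$ for almost every $t$. Conversely, the laws of a random absolutely continuous curve with $\E\int_0^T|\dot X_t|^2\,\d t<\infty$ form a flow with $|\rho'|^2(t)\le\E|\dot X_t|^2$ almost everywhere.
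\end{proposition}

\begin{remark}[Bayes Hilbert paths]
    Let $h(t)=\clr(\rho_t)$ be a regular admissible path in the sense of \citet{MisDeHoop}. Its canonical velocity solves the continuity equation with kinetic energy $\mathfrak g_h(\dot h,\dot h)$, where $\mathfrak g_h$ is their transport form. Hence $|\rho'|^2\le\mathfrak g_h(\dot h,\dot h)$ \citep[Theorem~8.3.1]{AGS}. On a bounded domain, the zero-flux condition allows extension by zero, and the rescaled domain embeds in $\Omega$. Our recovery theorem therefore applies to all such paths, provided the sensor may leave the domain.
\end{remark}

\subsection{Sensors and feedback rules}

\begin{assumption}[Bump kernel]
    The kernel $\kappa\in C^\infty(\mathbb R^d)$ is nonnegative, vanishes outside the open unit ball, and has integral one.
\end{assumption}

Section~\ref{sec:upper} uses only three continuous derivatives of $\kappa$. A \emph{sensor state} is a pair $(y,\delta)\in\Omega\times(0,1/4]$, and the distance between states is $|y-y'|+|\delta-\delta'|$. We set
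\[
    \kappa_{y,\delta}(x):=\sum_{k\in\mathbb Z^d}\kappa\Bigl(\frac{x-y+k}{\delta}\Bigr),
    \qquad
    \G_{y,\delta}(\mu):=\int_\Omega\kappa_{y,\delta}\,\d\mu .
\]
At most one term of the sum is nonzero. There is no factor $\delta^{-d}$, so readings and their errors are in units of mass. A \emph{trajectory of speed $V$} is a $V$-Lipschitz curve of states. When it is fixed, we write $\G_t:=\G_{y(t),\delta(t)}$.

\begin{definition}[Feedback rule]
    A \emph{rule of speed $V$} assigns to each record $\obsdata:[0,T]\to\mathbb R$ a trajectory of speed $V$ and estimates $\hat\rho_t\in\mathcal P(\Omega)$, subject to the following causality conditions. The estimate $\hat\rho_t$ depends only on $\obsdata|_{[0,t]}$. For some step $\Delta>0$, the trajectory on $[0,\Delta]$ is fixed, and for $k\ge1$ the trajectory on $[k\Delta,(k+1)\Delta]$ depends only on $\obsdata|_{[0,k\Delta]}$.

    A record is \emph{compatible} with a flow $\rho$ at noise level $\eta$ if, along the trajectory assigned to that record,
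    \[
        |\obsdata(t)-\G_t(\rho_t)|\le\eta\qquad\text{for all }t\in[0,T].
    \]
\end{definition}

The step $\Delta$ may be arbitrarily small. It ensures that the closed loop can be solved by induction on $k$. In particular, each flow has exactly one compatible record at noise level zero, which we call its \emph{exact record}.

\subsection{The tracking complexity}

\begin{definition}[Tracking complexity]
    For $\mu\in\mathcal P(\Omega)$, an integer $n\ge1$, and $\ell>0$, let
    \[
        m_n(\ell;\mu):=\inf\bigl\{\mu(\dist(\cdot,S)>\ell):S\subset\Omega,\ 1\le|S|\le n\bigr\}.
    \]
    For $V>0$ and $\eta\ge0$, define
    \[
        F_n(x):=\min\Bigl\{x,\ n\Bigl(\frac{\sqrt x}{V}+\eta\Bigr)\Bigr\},
        \qquad
        \Psi_{V,\eta}(\mu):=\sup_{n\ge1,\ 0<\ell\le1}\ell\,F_n\bigl(m_n(\ell;\mu)\bigr).
    \]
    We write $\Psi_V:=\Psi_{V,0}$.
\end{definition}

\begin{remark}[Interpretation]
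    Suppose that mass $m$ is spread over $n$ regions at spacing $\ell$. A tour of these regions takes time about $n\ell/V$. With unit kinetic energy, this mass can move at speed $m^{-1/2}$. Between visits it can therefore shift by about $\min\{\ell,n\ell/(\sqrt mV)\}$ within the regions. Multiplying by $m$ gives $\ell F_n(m)$ when $\eta=0$. Noise hides a further mass $\eta$ in each region.
\end{remark}

\begin{proposition}[Basic properties]
    \label{prop:complexity}
    Write $\Psi=\Psi_{V,\eta}$ and $\theta=V^{-1}+\eta$. Let $A\ge1$ and $k\ge1$ be real.
    \begin{enumerate}
        \item[(i)] For all $\mu,\nu\in\mathcal P(\Omega)$ and $\alpha\ge1$,
        \[
            \Psi(\nu)\le C\alpha^d\bigl(\Psi(\mu)+\theta\bigr)+\alpha^{-1}W_1(\mu,\nu).
        \]
        \item[(ii)] If the support of $\mu$ is covered by at most $A\ell^{-k}$ balls of radius $\ell$ for every $\ell\le1$, then $\Psi(\mu)\le(A\theta)^{1/k}$. In particular, $\Psi(\mu)\le N\theta$ if $\mu$ is supported on $N$ points.
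        \item[(iii)] If $\mu(\overline B(x,\ell))\le A\ell^k$ for all $x$ and $\ell$, and $\theta\le2$, then $\Psi(\mu)\ge\frac12(\theta/(4A))^{1/k}$.
        \item[(iv)] If $\mu$ is not a point mass and $\theta\le2$, then $\Psi(\mu)\ge c(\mu)\theta$ with $c(\mu)>0$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    For (i), a closed ball of radius $(\alpha+1)\ell$ is covered by $N\le C\alpha^d$ balls of radius $\ell$. Terms of $\Psi(\nu)$ with $n<N$ are at most $N\theta$. For $n\ge N$, put $n'=\lfloor n/N\rfloor$. An optimal coupling and Markov's inequality give
    \[
        m_n(\ell;\nu)\le m_{n'}(\ell;\mu)+\frac{W_1(\mu,\nu)}{\alpha\ell}.
    \]
    The function $F_n$ is nondecreasing and concave with $0\le F_n(x)\le x$. Thus $F_n(x+x')\le F_n(x)+x'$. Since $F_n\le2NF_{n'}$, this proves (i).

    For (ii), only $n<A\ell^{-k}$ contributes, and $\ell\min\{1,A\ell^{-k}\theta\}\le(A\theta)^{1/k}$. For (iii), take $n=\lceil1/\theta\rceil\le2/\theta$ and $\ell=(2An)^{-1/k}$. Then $m_n(\ell;\mu)\ge1/2$ and $F_n(1/2)=1/2$. For (iv), the support contains two distinct points, so $m:=m_1(\ell;\mu)>0$ for some small $\ell$. Finally, $F_1(m)\ge m\theta/2$.
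\end{proof}

\section{A universal feedback rule}
\label{sec:upper}

We first relate the readings on a hierarchy of lattices to the transport geometry. We then describe how the sensor moves through this hierarchy, and prove that the resulting error is controlled by the tracking complexity.

\subsection{Multiscale readings}

For $j\ge1$ let $\ell_j=2^{-j}$. For an integer $M$ and $j\ge2$, let $\Lambda_j=(\ell_j/M)\mathbb Z^d/\mathbb Z^d$. Its elements are the \emph{nodes} of level $j$. When the level is understood, we write $\kappa_z=\kappa_{z,\ell_j}$ and $\G_z=\G_{z,\ell_j}$. By uniform convergence of Riemann sums, for all large $M$,
\begin{equation}
    \label{eq:partition}
    1\le\sum_{z\in\Lambda_j}\kappa_z(x)\le C_0:=2M^d
    \qquad\text{for all }x\in\Omega,\ j\ge2.
\end{equation}

\begin{lemma}[Readings control the transport distance]
    \label{lem:multiscale}
    If $M$ is large enough, depending only on $d$ and $\kappa$, then for all $\mu,\nu\in\mathcal P(\Omega)$,
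    \[
        W_1(\mu,\nu)\le C\sum_{j\ge2}\ell_j\sum_{z\in\Lambda_j}|\G_z(\mu)-\G_z(\nu)|.
    \]
\end{lemma}

\begin{proof}
    Constants in this proof do not depend on $M$. Put $\xi=\mu-\nu$ and $\check\kappa(x)=\kappa(-x)$. Choose a real Schwartz function $\varphi$ whose Fourier transform equals one near the origin and has compact support in a ball on which the transform of $\check\kappa$ does not vanish. Let $\varphi_j=\ell_j^{-d}\varphi(\cdot/\ell_j)$, and define $\check\kappa_j$ likewise. Since $\xi$ has mass zero, we have $\varphi_1*\xi=0$ if the ball is small enough. Thus, in the sense of distributions,
    \[
        \xi=\sum_{j\ge2}\xi_j,
        \qquad
        \xi_j:=(\varphi_j-\varphi_{j-1})*\xi,
        \qquad
        \mathcal B:=\sum_{j\ge2}\ell_j\|\xi_j\|_{L^1}<\infty.
    \]
    The spectrum of $\xi_j$ lies in an annulus of radius comparable to $\ell_j^{-1}$. By Bernstein's inequalities, $\xi_j$ is the Laplacian of a function $\zeta_j$ with
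    \[
        \ell_j^{-2}\|\zeta_j\|_{L^1}+\ell_j^{-1}\|\nabla\zeta_j\|_{L^1}+\ell_j\|\nabla\xi_j\|_{L^1}\le C\|\xi_j\|_{L^1}.
    \]
    Kantorovich duality and integration by parts give $W_1(\mu,\nu)\le C\mathcal B$.

    Let $f_j=\check\kappa_j*\xi$. Dividing the multiplier that defines $\xi_j$ by the transform of $\check\kappa_j$ gives a dilate of a fixed function in $C_c^\infty$. Hence $\|\xi_j\|_{L^1}\le C\|f_j\|_{L^1}$. At a node, $f_j(z)=\ell_j^{-d}\G_z(\xi)$. Write $g^\sharp(x)=\sup_{|w|\le\sqrt d\,\ell_j}|g(x+w)|$. Comparing $f_j$ on each lattice cube with its value at the node gives
    \[
        \|f_j\|_{L^1}\le M^{-d}\sum_{z\in\Lambda_j}|\G_z(\xi)|+\frac{C\ell_j}{M}\|(\nabla f_j)^\sharp\|_{L^1}.
    \]
    We have $(g*g')^\sharp\le g^\sharp*|g'|$ and
    \[
        \nabla f_j=\sum_{i\le j}\check\kappa_j*\nabla\xi_i+\sum_{i>j}(\nabla\Delta\check\kappa_j)*\zeta_i .
    \]
    It follows that $\ell_j^2\|(\nabla f_j)^\sharp\|_{L^1}\le C\sum_i2^{-|i-j|}\ell_i\|\xi_i\|_{L^1}$. Summing over $j$ yields
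    \[
        \mathcal B\le C\sum_{j\ge2}\ell_j\sum_{z\in\Lambda_j}|\G_z(\xi)|+\frac CM\,\mathcal B.
    \]
    The last term is absorbed for large $M$.
\end{proof}

We now fix $M$ so that \eqref{eq:partition} and Lemma~\ref{lem:multiscale} hold.

\begin{lemma}[Drift of asynchronous readings]
    \label{lem:drift}
    There is $C_1\ge1$ such that, for every flow $\rho$, every $A\subset\Lambda_j$, and all choices of times $t_z\in[s,t]$,
    \[
        \Bigl(\sum_{z\in A}\Bigl|\sqrt{\G_z(\rho_{t_z})}-\sqrt{\G_z(\rho_t)}\Bigr|^2\Bigr)^{1/2}
        \le\frac{C_1}{\ell_j}\int_s^t|\rho'|(r)\,\d r .
    \]
\end{lemma}

\begin{proof}
    Since $\kappa\ge0$, Taylor's formula gives $|\nabla\kappa|^2\le2\|\nabla^2\kappa\|_\infty\kappa$ \citep{Glaeser}. Thus $f_z:=\sqrt{\kappa_z}$ is Lipschitz with constant $C/\ell_j$, and it vanishes outside $B(z,\ell_j)$. Let $X$ be the random curve of Proposition~\ref{prop:lisini}. Then $\sqrt{\G_z(\rho_r)}=\|f_z(X_r)\|_{L^2(\Prob)}$, and
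    \[
        |f_z(X_{t_z})-f_z(X_t)|\le\frac{C}{\ell_j}\int_s^t\one_{B(z,\ell_j)}(X_r)\,|\dot X_r|\,\d r .
    \]
    Take the norm in $\ell^2(A;L^2(\Prob))$. The claim follows from Minkowski's inequality and the bounded overlap of the balls.
\end{proof}

\subsection{Sensor motion and reconstruction}

Let $V\ge4$ and $J=\lceil\log_2V\rceil$.

\begin{definition}[Scan]
    A \emph{scan with tolerance $m$} consists of \emph{frames} $j=2,\dots,J$, starting from $A_2=\Lambda_2$. In frame $j$, the sensor visits each state $(z,\ell_j)$, $z\in A_j$, at some time $t_z$ and stores $a_z=(\obsdata(t_z)-\eta)_+$. It then chooses a set $K_j\subset A_j$ of least cardinality such that
    \[
        \sum_{z\in A_j\setminus K_j}a_z\le m,
    \]
    breaking ties in a fixed way, and sets $A_{j+1}=\{z\in\Lambda_{j+1}:\dist(z,K_j)\le2\ell_j\}$.
\end{definition}

For a record compatible with $\rho$,
\begin{equation}
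    \label{eq:bracket}
    a_z\le\G_z(\rho_{t_z})\le a_z+2\eta .
\end{equation}

Divide time into \emph{slots} of length $\Delta=(\sqrt d+2)/V$. In one slot the sensor can reach any state and then follow a path of length one. A route can therefore be executed in unit pieces, in slots that need not be consecutive.

Each state of frame $k\ge3$ is within distance $5\ell_k$ of a state of frame $k-1$. Hence the states of frames $2,\dots,j$ lie on a tree of length at most $C\sum_{k\le j}\ell_k|A_k|$. We execute frame $j$ by a depth-first tour of this tree, starting in a new slot. Since $\ell_2|A_2|\ge1$, the first $j-1$ frames take at most
\begin{equation}
    \label{eq:slots}
    CJ^2\max_{2\le k\le j}\ell_k|A_k|
\end{equation}
slots in total.

\begin{definition}[Universal rule]
    \label{def:rule}
    There is one \emph{process} for each tolerance $m\in\{1,2^{-1},\dots,2^{-J}\}$ and each budget $b\in\{1,2,4,\dots,2^J\}$. The $(J+1)^2$ processes receive slots in cyclic order. Process $(m,b)$ starts a new scan with tolerance $m$ once in every $b$ of its own slots. It waits if a scan ends early, and abandons a scan that is unfinished.

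    Suppose a frame $F$, with level $j$, node set $A$, and stored values $a_z$, began at time $s_F$ and is complete by time $t$. Put $\ell_F=\ell_j$ and
    \[
        e_F(\mu):=\min_{a_z\le w_z\le a_z+2\eta}\Bigl(\sum_{z\in A}\bigl|\sqrt{\G_z(\mu)}-\sqrt{w_z}\bigr|^2\Bigr)^{1/2}.
    \]
    The estimate $\hat\rho_t$ is any minimizer over $\mathcal P(\Omega)$ of
    \[
        U_t(\mu):=\max_F\frac{\ell_F\,e_F(\mu)}{t-s_F},
    \]
    where $F$ ranges over all frames completed by time $t$, and an empty maximum is zero.
\end{definition}

A minimizer exists by weak compactness. Since $(x,w)\mapsto(\sqrt x-\sqrt w)^2$ is convex, minimizing $U_t^2$ is a convex problem. The rule depends only on $d$, $\kappa$, $V$, and $\eta$.

\subsection{The recovery theorem}

For a flow $\rho$ and $t\in(0,T]$, define the \emph{recent speed}
\[
    u_\rho(t):=\max\Bigl\{1,\ \frac1t,\ \sup_{0\le s<t}\frac1{t-s}\int_s^t|\rho'|(r)\,\d r\Bigr\}.
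\]
By the Hardy--Littlewood maximal inequality, it is finite almost everywhere and square integrable away from $t=0$. If $\rho$ has speed at most $2$, then $u_\rho(t)\le2$ for all $t\ge1$.

\begin{theorem}[Recovery of every flow]
    \label{thm:upper}
    Let $V\ge4$ and $\eta\ge0$. For every flow $\rho$, every compatible record, and every $t\in(0,T]$ with $u:=u_\rho(t)<\infty$, the universal rule satisfies
    \begin{equation}
        \label{eq:upper}
        W_1(\hat\rho_t,\rho_t)\le C(\log V)^7\Bigl(\Psi_{V/u,\eta}(\rho_t)+\frac uV+\eta\Bigr).
    \end{equation}
\end{theorem}

\begin{proof}
    Let $\psi=\Psi_{V/u,\eta}(\rho_t)+u/V+\eta$ and $\Theta=LJ^4\psi$, where the constant $L$ is chosen below. Lemma~\ref{lem:drift} and \eqref{eq:bracket} give $U_t(\rho_t)\le C_1u$. By minimality, every completed frame satisfies
    \begin{equation}
        \label{eq:fit}
        e_F(\mu)\le\frac{C_1u\,(t-s_F)}{\ell_F}
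        \qquad\text{for }\mu\in\{\rho_t,\hat\rho_t\}.
    \end{equation}

    In Steps 1--4, fix a level $j$ and a dyadic number $m\le1$ such that
    \begin{equation}
        \label{eq:relevant}
        m\ell_j\ge\Theta .
    \end{equation}
    Since $\Theta\ge1/V$, we have $j\le J$ and $m\ge2^{-J}$.

    \medskip\noindent
    \emph{Step 1: choice of a recent scan.}
    The scans of process $(m,b)$ occupy consecutive periods of length $b(J+1)^2\Delta$. Hence there is $C_2\ge1$ such that every time interval of length $C_2J^2b/V$ contains a whole period. Let $b$ be the least power of two with
    \[
        b\ge\frac{C_3J^2\psi V}{u\sqrt m}.
    \]
    Here $C_3\ge1$ is the constant found in Step 2, which does not depend on $L$. The right-hand side is at least one. Put $\tau=C_2J^2b/V$ and choose $L=\max\{4C_1C_2C_3,8C_0\}$. Then
    \begin{equation}
        \label{eq:tau}
        C_1u\tau\le\frac{\Theta}{2\sqrt m}\le\frac{\sqrt m\,\ell_j}{2}.
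    \end{equation}
    In particular, $\tau\le1/u\le\min\{1,t\}$ and $b\le V$. So process $(m,b)$ exists, and one of its scans has all $b$ slots in $[t-\tau,t]$. We work with this scan.

    \medskip\noindent
    \emph{Step 2: the scan completes frame $j$.}
    We prove at the same time that
    \begin{equation}
        \label{eq:size}
        \ell_k|A_k|\Bigl(\frac{u\sqrt m}{V}+\eta\Bigr)\le C\psi
        \qquad\text{for }2\le k\le j.
    \end{equation}
    For $k=2$ this follows from $\psi\ge u/V+\eta$.

    Suppose frame $k<j$ has been completed. Let $\gamma=1/(4C_0)$, and let $n\ge1$ be the least integer with $m_n(\ell_k;\rho_t)<\gamma m$. If $n\ge2$, then the definition of the complexity gives
    \[
        \psi\ge\ell_k\min\Bigl\{\gamma m,\ (n-1)\Bigl(\frac{u\sqrt{\gamma m}}{V}+\eta\Bigr)\Bigr\}.
    \]
    The minimum is the second term, because $\gamma m\ell_k\ge\gamma\Theta>\psi$. Therefore
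    \begin{equation}
        \label{eq:centers}
        n\ell_k\Bigl(\frac{u\sqrt m}{V}+\eta\Bigr)\le C\psi .
    \end{equation}
    This also holds if $n=1$.

    Choose $S$ with $|S|\le n$ and $\rho_t(\dist(\cdot,S)>\ell_k)<\gamma m$. Let $A'$ be the set of nodes of $A_k$ at distance greater than $2\ell_k$ from $S$. By \eqref{eq:partition}, $\sum_{z\in A'}\G_z(\rho_t)\le m/4$. Lemma~\ref{lem:drift}, \eqref{eq:bracket}, and \eqref{eq:tau} give
    \[
        \Bigl(\sum_{z\in A'}a_z\Bigr)^{1/2}\le\frac{\sqrt m}{2}+\frac{C_1u\tau}{\ell_k}\le\sqrt m .
    \]
    The minimality of $K_k$ now implies $|K_k|\le|A_k\setminus A'|\le Cn$. Hence $|A_{k+1}|\le Cn$, and \eqref{eq:centers} gives \eqref{eq:size} at level $k+1$, with a constant independent of $k$, $C_3$, and $L$.

    By \eqref{eq:slots}, any initial sequence of frames satisfying \eqref{eq:size} takes at most $CJ^2\psi V/(u\sqrt m)$ slots. Take this constant as $C_3$. The budget then suffices at each stage of the induction.

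    \medskip\noindent
    \emph{Step 3: the unvisited nodes carry little mass.}
    We claim that
    \begin{equation}
        \label{eq:tail}
        \sum_{z\in\Lambda_j\setminus A_j}\G_z(\mu)\le CJm
        \qquad\text{for }\mu\in\{\rho_t,\hat\rho_t\}.
    \end{equation}
    Let $k\le j$. By \eqref{eq:size} and \eqref{eq:relevant}, $\eta|A_k|\le C\psi/\ell_k\le Cm$. The definition of $K_k$, together with \eqref{eq:fit} and \eqref{eq:tau}, gives
    \[
        \Bigl(\sum_{z\in A_k\setminus K_k}\G_z(\mu)\Bigr)^{1/2}
        \le\bigl(m+2\eta|A_k|\bigr)^{1/2}+\frac{\sqrt m}{2}\le C\sqrt m .
    \]
    Put $O_1=\Omega$ and $O_k=\bigcup_{z\in K_k}B(z,\ell_k)$. If $x\in O_{k-1}$, every node $z\in\Lambda_k$ with $\kappa_z(x)>0$ belongs to $A_k$. If also $x\notin O_k$, none of these nodes belongs to $K_k$. The lower bound in \eqref{eq:partition} thus gives $\mu(O_{k-1}\setminus O_k)\le Cm$. Summing over $k$ yields $\mu(\Omega\setminus O_{j-1})\le CJm$. The kernels of nodes in $\Lambda_j\setminus A_j$ vanish on $O_{j-1}$, so the upper bound in \eqref{eq:partition} proves \eqref{eq:tail}.

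    \medskip\noindent
    \emph{Step 4: error on a light set of visited nodes.}
    Let $E\subset A_j$ satisfy $\sum_{z\in E}\G_z(\mu)\le CJm$ for both choices of $\mu$. Let $F$ be frame $j$ of our scan, and let $w$ attain the minimum in $e_F(\mu)$. By \eqref{eq:fit} and \eqref{eq:tau}, $e_F(\mu)\le\Theta/(2\sqrt m\,\ell_j)\le\sqrt m$. Using
    \[
        |x-w|\le2\sqrt x\,|\sqrt x-\sqrt w|+|\sqrt x-\sqrt w|^2
    \]
    and Cauchy--Schwarz, we obtain
    \[
        \sum_{z\in E}|\G_z(\mu)-w_z|\le C\sqrt{Jm}\;e_F(\mu)\le\frac{C\sqrt J\,\Theta}{\ell_j}.
    \]
    The vectors $w$ for the two choices of $\mu$ differ in $\ell^1$ by at most $2\eta|A_j|\le C\psi/\ell_j$. Hence
    \begin{equation}
        \label{eq:band}
        \ell_j\sum_{z\in E}|\G_z(\hat\rho_t)-\G_z(\rho_t)|\le C\sqrt J\,\Theta .
    \end{equation}

    \medskip\noindent
    \emph{Step 5: summation over tolerances and levels.}
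    Fix $j$ with $\ell_j\ge\Theta$, and let $I\le J$ be the largest integer with $2^{-I}\ell_j\ge\Theta$. For $0\le i\le I$, let $A^{(i)}$ be the level-$j$ node set of the scan chosen in Step 1 for $m=2^{-i}$. The sets
    \[
        E_0=A^{(0)},\qquad E_i=A^{(i)}\setminus A^{(i-1)}\quad(1\le i\le I)
    \]
    cover $A^{(I)}$. Each $E_i$ satisfies the hypothesis of Step 4 with $m=2^{-i}$. For $i=0$ this follows from \eqref{eq:partition}, and for $i\ge1$ from \eqref{eq:tail} at tolerance $2^{1-i}$. On the complement of $A^{(I)}$, use \eqref{eq:tail} and $2^{-I}\ell_j<2\Theta$. Altogether,
    \[
        \ell_j\sum_{z\in\Lambda_j}|\G_z(\hat\rho_t)-\G_z(\rho_t)|\le CJ^{3/2}\Theta .
    \]
    There are at most $J$ such levels. By \eqref{eq:partition}, the levels with $\ell_j<\Theta$ contribute at most $4C_0\Theta$ in total. Lemma~\ref{lem:multiscale} gives $W_1(\hat\rho_t,\rho_t)\le CJ^{5/2}\Theta\le CJ^7\psi$.
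\end{proof}

\begin{corollary}[Adaptation to intrinsic dimension]
    \label{cor:dimension}
    In Theorem~\ref{thm:upper}, suppose the support of $\rho_t$ is covered by at most $A\ell^{-k}$ balls of radius $\ell$ for all $\ell\le1$, where $A,k\ge1$. Then
    \[
        W_1(\hat\rho_t,\rho_t)\le C(\log V)^7A^{1/k}\Bigl(\frac uV+\eta\Bigr)^{1/k}.
    \]
\end{corollary}

\begin{proof}
    If $u/V+\eta\le1$, apply Proposition~\ref{prop:complexity}(ii). Otherwise bound $W_1$ by the diameter of $\Omega$.
\end{proof}

\section{Optimality near every flow}
\label{sec:lower}

We now fix a flow and a rule, which may have been designed for that flow. We construct two nearby flows that produce the same record and are separated by almost the tracking complexity. A lower bound must be local in this sense, since a rule that always outputs $\rho_t$ makes no error on $\rho$ itself.

\subsection{Moment-matched perturbations}

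Let $\|\kappa\|_{C^{p+1}}$ be the largest supremum of the operator norms of the derivatives of $\kappa$ of order at most $p+1$. We use an integer $p\ge2$ and a number $\lambda>0$ such that
\begin{equation}
    \label{eq:parameters}
    (p+2)\lambda\le10^{-3},
    \qquad
    \|\kappa\|_{C^{p+1}}\lambda^{p-1}\le V^{-5}.
\end{equation}
For any fixed $\varepsilon>0$ and large $V$, one may take $\lambda=V^{-\varepsilon}$ and $p=\lceil6/\varepsilon\rceil+1$.

A better choice is available if $\kappa$ is \emph{Gevrey}, meaning that $\|\kappa\|_{C^{p+1}}\le(Ap)^{\gamma p}$ for some $A,\gamma\ge1$ and all $p\ge2$. The standard bump $c\exp(-1/(1-|x|^2))$ has this property. One may then take $p=\lceil5\log_2V\rceil+1$ and $\lambda=10^{-4}(Ap)^{-2\gamma}$, so that $1/\lambda$ is bounded by a power of $\log V$ for large $V$.

\begin{definition}[Even and odd patterns]
    \label{def:patterns}
    Let $X$ be a random absolutely continuous curve with laws $\rho_t$ and $\E|\dot X_t|^2\le1$. Fix events $H\subset E$, a time $t_0$, a duration $\tau>0$, and a spacing $q\in\{1/2,1/4,\dots\}$ such that
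    \begin{equation}
        \label{eq:slow}
        (p+2)\,q\sqrt{\Prob(E)}\le\tau/2 .
    \end{equation}
    Let $\mathbf e$ be the first coordinate vector and $\chi(t)=(1-|t-t_0|/\tau)_+$. Let $D\in[0,2q)$ be the random number for which the first coordinate of $X_{t_0}+D\mathbf e$ lies in $2q\mathbb Z$. Let $N^0,N^1$ be random integers, independent of $(X,E,H)$, with
    \[
        \Prob(N^i=k)=2^{1-p}\binom pk
        \qquad\text{for }0\le k\le p,\ k\equiv i\pmod2 .
    \]
    Define
    \[
        X^0_t=X_t+\one_E\,\chi(t)(D+qN^0)\mathbf e,
        \qquad
        X^1_t=X^0_t+\one_H\,\chi(t)\,q(N^1-N^0)\mathbf e,
    \]
    and let $\mu^i_t$ be the law of $X^i_t$.
\end{definition}

The flow $\mu^0$ does not depend on $H$. This will allow us to choose $H$ after the sensor trajectory has been determined.

\begin{lemma}[Separated flows with almost equal readings]
    \label{lem:patterns}
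    The flows $\mu^0,\mu^1$ have speed at most $3/2$, and
    \[
        |X^i_t-X_t|\le(p+2)q\,\one_E,
        \qquad
        W_1(\mu^0_{t_0},\mu^1_{t_0})\ge q\,\Prob(H).
    \]
    Along any trajectory of speed $V\ge2$, the function $e(t)=\G_t(\mu^0_t)-\G_t(\mu^1_t)$ is Lipschitz. On the set where $\delta(t)\ge q/\lambda$, it satisfies
    \begin{equation}
        \label{eq:defect}
        |e(t)|\le V^{-5}\quad\text{everywhere},
        \qquad
        \delta(t)\,|\dot e(t)|\le3V^{-4}\quad\text{almost everywhere}.
    \end{equation}
\end{lemma}

\begin{proof}
    The displacement bound is immediate, and the speed bound follows from \eqref{eq:slow}. The $1$-Lipschitz function $\dist(x_1,2q\mathbb Z)$ is well defined on $\Omega$. On $H$ it equals $0$ at $X^0_{t_0}$ and $q$ at $X^1_{t_0}$. Off $H$ the two curves agree. This proves the separation.

    The function $e$ is Lipschitz because the flows have bounded speed and $\delta$ has a positive minimum on $[0,T]$. Averaging over $N^0$ and $N^1$ produces a finite difference of order $p$. Its integral form is
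    \[
        e(t)=2^{1-p}\Bigl(-\frac{\chi(t)q}{\delta(t)}\Bigr)^p
        \int_{[0,1]^p}\E\Bigl[\one_H\,(\partial_1^p\kappa)_{y(t),\delta(t)}(Z^r_t)\Bigr]\,\d r,
    \]
    where $Z^r_t=X_t+\chi(t)\bigl(D+q(r_1+\dots+r_p)\bigr)\mathbf e$. If $q/\delta(t)\le\lambda$, the first bound in \eqref{eq:defect} follows from \eqref{eq:parameters}.

    For the second bound, \eqref{eq:slow} gives $q|\dot\chi|\Prob(H)\le1$ and $\E[\one_H|\dot Z^r_t|]\le2$. Also $|\dot y|+|\dot\delta|\le V$, and the argument of $\partial_1^p\kappa$ has norm at most one on its support. Differentiating the two factors gives
    \[
        \delta|\dot e|\le2^{1-p}\|\kappa\|_{C^{p+1}}\bigl(p\lambda^{p-1}(1+V)+\lambda^p(2+V)\bigr)
        \le3V\|\kappa\|_{C^{p+1}}\lambda^{p-1}\le3V^{-4}.
        \qedhere
    \]
\end{proof}

\subsection{Exact concealment by an escort}

A feedback rule with exact data could still detect the small signal $e$. The next lemma removes it. We call a flow \emph{smooth} if it has a density that is Lipschitz in time with values in $C^k(\Omega)$ for every $k$.

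\begin{lemma}[Escort]
    \label{lem:escort}
    Let $V$ be large, depending only on $d$ and $\kappa$, and put $\varsigma=V^{-4}$. Fix a rule of speed $V$ and a flow $\mu^0$ of speed at most $3/2$. There is a record $\obsdata$ with the following property.

    Let $\mu$ be any flow of speed at most $3/2$ such that, along the trajectory assigned to $\obsdata$, the function $e(t)=\G_t(\mu^0_t)-\G_t(\mu_t)$ satisfies \eqref{eq:defect} on all of $[0,T]$. Then there is a smooth flow $\pi$ such that $(1-\varsigma)\mu+\varsigma\pi$ has speed at most $2$ and has exact record $\obsdata$. This applies in particular to $\mu=\mu^0$.
\end{lemma}

\begin{proof}
    Let $\zeta$ be a random vector with density $\kappa$, and set $g(a)=\E\,\kappa(\zeta+a\mathbf e)$. This function is smooth, with $g(0)>0$ and $g(2)=0$. Choose $a_0\in(0,2)$ with $g'(a_0)\ne0$. Define $\obsdata$ and its trajectory, one step of the rule at a time, by
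    \[
        \obsdata(t)=(1-\varsigma)\G_t(\mu^0_t)+\varsigma g(a_0).
    \]

    Given $\mu$, we have $|e|/\varsigma\le1/V$. For large $V$, the local inverse of $g$ at $a_0$ defines a Lipschitz function $a(t)\in(0,2)$ by
    \[
        \varsigma g(a(t))=\varsigma g(a_0)+(1-\varsigma)e(t).
    \]
    By \eqref{eq:defect}, $\delta|\dot a|\le C$. Let $\pi_t$ be the law of
    \[
        y(t)+\delta(t)\bigl(\zeta+a(t)\mathbf e\bigr).
    \]
    This is a smooth flow of speed at most $CV$. Since $|\zeta+a\mathbf e|<3$ and $\delta\le1/4$, no other periodic copy of the kernel contributes, and $\G_t(\pi_t)=g(a(t))$. Therefore
    \[
        \G_t\bigl((1-\varsigma)\mu_t+\varsigma\pi_t\bigr)=\obsdata(t)\qquad\text{for all }t.
    \]
    By Proposition~\ref{prop:lisini}, the squared speed of the mixture is at most $9/4+C\varsigma V^2\le4$.
\end{proof}

\subsection{The lower bound}

It remains to select, before the sensor moves, a part of the measure that no short route can cover.

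\begin{lemma}[A dispersed part of the measure]
    \label{lem:spread}
    Let $m=m_n(\ell;\mu)>0$. There is a measure $0\le\sigma\le\mu$ of total mass $m$ such that
    \[
        \sigma\bigl(\overline B(x,\ell/10)\bigr)\le\frac m{n+1}\qquad\text{for all }x\in\Omega.
    \]
\end{lemma}

\begin{proof}
    Put $r=\ell/10$. Partition $\Omega$ into finitely many Borel cells $Q_i$ of diameter at most $r$, and choose $x_i\in Q_i$. Maximize $\sum_i\sigma_i$ subject to
    \[
        0\le\sigma_i\le\mu(Q_i),
        \qquad
        \sum_{i:\,|x_i-x_k|\le3r}\sigma_i\le\frac m{n+1}\quad\text{for every }k.
    \]
    On $Q_i$, let $\sigma$ be the multiple of $\mu$ with mass $\sigma_i$. If $x\in Q_k$, every cell meeting $\overline B(x,r)$ has $|x_i-x_k|\le3r$. This gives the bound on balls.

    Call $x_k$ saturated if its constraint is an equality. Let $S$ be a maximal set of saturated points with mutual distances greater than $6r$. The corresponding constraints involve disjoint sets of cells. Thus $\sigma(\Omega)\ge m$ if $|S|\ge n+1$.

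    Suppose $|S|\le n$. If $\sigma_i<\mu(Q_i)$, then optimality puts $x_i$ within $3r$ of a saturated point, so $Q_i$ lies within $10r=\ell$ of $S$. Hence $\sigma=\mu$ on $\{\dist(\cdot,S)>\ell\}$, which is all of $\Omega$ if $S$ is empty. Again $\sigma(\Omega)\ge m$. Scale $\sigma$ down to mass $m$.
\end{proof}

\begin{theorem}[Lower bound near every flow]
    \label{thm:lower}
    Let $\varepsilon\in(0,1)$ and $V\ge V_0(\varepsilon,d,\kappa)$. Let $\eta\ge0$, let $\rho$ be a flow of speed at most $1$, and let $t_0\in[0,T]$ satisfy $\Psi:=\Psi_{V,\eta}(\rho_{t_0})\ge V^{-2}$. For every rule of speed $V$, there are two flows $\rho^0,\rho^1$ of speed at most $2$, and one record compatible with both at noise level $\eta$, such that
    \[
        \sup_{t\in[0,T]}W_1(\rho^i_t,\rho_t)\le\Psi\quad(i=0,1),
        \qquad
        W_1(\rho^0_{t_0},\rho^1_{t_0})\ge V^{-\varepsilon}\Psi .
    \]
    If $\kappa$ is Gevrey, the factor $V^{-\varepsilon}$ may be replaced by $(\log V)^{-C}$.
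\end{theorem}

\begin{proof}
    Choose $(p,\lambda)$ as in \eqref{eq:parameters}, with $\lambda=V^{-\varepsilon/3}$ or with the Gevrey choice. In either case $\lambda^2\ge1/V$ for large $V$. It suffices to obtain separation $c\lambda^2\Psi$.

    \medskip\noindent
    \emph{Step 1: choice of the perturbed mass.}
    Choose $n$ and $\ell\le1$ such that $\ell F_n(m)\ge\Psi/2$, where $m=m_n(\ell;\rho_{t_0})$. Put $\bar\kappa=\max\{1,\|\kappa\|_\infty\}$ and
    \[
        (m',a)=
        \begin{cases}
            \bigl(m,\ \ell\min\{1,n/(\sqrt mV)\}\bigr) & \text{if }\eta\le\sqrt m/V,\\[2pt]
            \bigl(\min\{m,n\eta/\bar\kappa\},\ \ell\bigr) & \text{if }\eta>\sqrt m/V.
        \end{cases}
    \]
    In both cases $a\le\ell$ and $\Psi/(4\bar\kappa)\le m'a\le\Psi$.

    Let $X$ represent $\rho$, and let $\sigma\le\rho_{t_0}$ be given by Lemma~\ref{lem:spread}. After adding an independent uniform variable, we can choose an event $E$ such that
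    \[
        \Prob(E\cap\{X_{t_0}\in\cdot\})=\frac{m'}{m}\,\sigma .
    \]
    Let $\tau=\lambda a\sqrt{m'}$, and let $q$ be a power of two in $[\lambda^2a/2,\lambda^2a]$. Then \eqref{eq:slow} holds, and Definition~\ref{def:patterns} determines $\mu^0$.

    Let $I=[t_0-\tau,t_0+\tau]\cap[0,T]$, and let $E_{\rm fast}$ be the event $\int_I|\dot X_t|\,\d t>\ell/100$. By Minkowski's and Chebyshev's inequalities,
    \[
        \Prob(E_{\rm fast})\le10^4\,(2\tau/\ell)^2\le m'/4 .
    \]
    Outside this event, for any choice of $H$,
    \begin{equation}
        \label{eq:near}
        |X^i_t-X_{t_0}|\le\ell/100+(p+2)q\le\ell/50\qquad\text{for }t\in I.
    \end{equation}
    Since $q/\lambda\le\ell/40$, Lemma~\ref{lem:patterns} gives \eqref{eq:defect} wherever $\delta(t)>\ell/40$. Moreover, $e=0$ outside $I$. Only the times $t\in I$ with $\delta(t)\le\ell/40$ remain to be treated.

    \medskip\noindent
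    \emph{Step 2: the case $\eta\le\sqrt m/V$.}
    Take the record that Lemma~\ref{lem:escort} assigns to $\mu^0$, and let $\Gamma=y(I)$ be the track of its trajectory during $I$. This track has length at most $2V\tau\le2\lambda n\ell$. Cut it into $\lceil n/2\rceil$ arcs of length at most $4\lambda\ell$. The points within $\ell/20$ of $\Gamma$ are then covered by $\lceil n/2\rceil$ closed balls of radius $\ell/10$, so they have $\sigma$-mass at most $m/2$. Therefore
    \[
        H:=\bigl(E\cap\{\dist(X_{t_0},\Gamma)>\ell/20\}\bigr)\setminus E_{\rm fast}
    \]
    has probability at least $m'/4$.

    On $H$, \eqref{eq:near} gives $|X^i_t-y(t)|>\ell/40$ for $t\in I$. Thus $e(t)=0$ whenever $\delta(t)\le\ell/40$. A Lipschitz function has zero derivative almost everywhere on its zero set, so \eqref{eq:defect} holds on all of $[0,T]$. Applying Lemma~\ref{lem:escort} to $\mu^0$ and to $\mu^1$ gives flows $\rho^0,\rho^1$ with the same exact record.

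    \medskip\noindent
    \emph{Step 3: the case $\eta>\sqrt m/V$.}
    Take the exact record of $\mu^0$, and let $H=E\setminus E_{\rm fast}$. Again $\Prob(H)\ge m'/4$. Suppose $t\in I$ and $\delta(t)\le\ell/40$. By \eqref{eq:near}, a curve in $H$ contributes to $e(t)$ only if $X_{t_0}\in\overline B(y(t),\ell/10)$. Hence
    \[
        |e(t)|\le\frac{\bar\kappa\,m'}{n+1}\le\eta .
    \]
    At all other times $|e(t)|\le V^{-5}$. This is also at most $\eta$, because $m\ge\Psi/2\ge V^{-2}/2$. The record is therefore compatible with both $\rho^0:=\mu^0$ and $\rho^1:=\mu^1$.

    \medskip\noindent
    \emph{Step 4: distances.}
    In both cases $W_1(\rho^i_t,\mu^i_t)\le\sqrt d\,V^{-4}$. Lemma~\ref{lem:patterns} gives
    \begin{align*}
        W_1(\rho^i_t,\rho_t)&\le(p+2)\lambda^2am'+\sqrt d\,V^{-4}\le\Psi,\\
        W_1(\rho^0_{t_0},\rho^1_{t_0})&\ge\frac{\lambda^2am'}{8}-2\sqrt d\,V^{-4}\ge c\lambda^2\Psi,
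    \end{align*}
    for large $V$, since $\lambda^2\Psi\ge V^{-3}$.
\end{proof}

\subsection{Instance optimality}

Fix a flow $\rho$ and a time $t$. For $r>0$, define the \emph{local minimax risk}
\[
    \mathcal R(r):=\inf_{\text{rules of speed }V}\ \sup_{\tilde\rho,\ \obsdata}\ W_1(\hat\rho_t,\tilde\rho_t).
\]
The supremum is over flows $\tilde\rho$ of speed at most $2$ with $\sup_sW_1(\tilde\rho_s,\rho_s)\le r$, and over records compatible with $\tilde\rho$ at noise level $\eta$. The rules in the infimum may depend on $\rho$, $t$, and $r$.

\begin{corollary}[The universal rule is instance-optimal]
    \label{cor:instance}
    Let $\rho$ have speed at most $1$, let $t\in[1,T]$, and suppose $\rho_t$ is not a point mass. Fix $\varepsilon\in(0,1)$. For all large $V$, all $\eta\in[0,1]$, and all $r\ge\Psi:=\Psi_{V,\eta}(\rho_t)$,
    \[
        V^{-\varepsilon}\Psi\le\mathcal R(r)\le C(\rho_t)\,(\log V)^7\,r\Bigl(\frac\Psi r\Bigr)^{1/(d+1)}.
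    \]
    The upper bound is achieved by the universal rule. At $r=\Psi$, that rule is therefore within a factor $V^{o(1)}$ of the best rule designed for $\rho$. For Gevrey kernels the factor is at most a power of $\log V$.
\end{corollary}

\begin{proof}
    By Proposition~\ref{prop:complexity}(iv), $V^{-1}+\eta\le C(\rho_t)\Psi$. In particular, $\Psi\ge V^{-2}$ for large $V$. Apply Theorem~\ref{thm:lower} with $\varepsilon/2$. The common estimate errs by at least half the separation on one of the two flows, which proves the lower bound.

    For the upper bound, apply Theorem~\ref{thm:upper} to $\tilde\rho$. Here $u\le2$, so $\Psi_{V/u,\eta}\le2\Psi_{V,\eta}$. Then use Proposition~\ref{prop:complexity}(i) with $\alpha=(r/\Psi)^{1/(d+1)}$.
\end{proof}

\begin{remark}[Interpretation as a threshold]
    Suppose the truth is known to lie within distance $r$ of $\rho$. If $r$ exceeds $\Psi$ by a fixed power of $V$, the sensor improves on this knowledge by a power of $V$. If $r=\Psi$, no rule can do so. Thus $\Psi$ is the resolution limit at $\rho$. When $\rho_t$ satisfies the hypotheses of both parts (ii) and (iii) of Proposition~\ref{prop:complexity}, this limit is of order $(V^{-1}+\eta)^{1/k}$. Examples include measures with bounded density on a compact $k$-dimensional submanifold.
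\end{remark}

\section{Prescribed trajectories and fixed kernels}
\label{sec:restricted}

The universal rule uses its readings to steer, and it changes its width. We show that a single smooth sensor needs both abilities, even on smooth positive flows. We then recover Theorem~\ref{thm:upper} in a model with finitely many sensors and one fixed kernel.

\subsection{Necessity of feedback and of a variable width}

Let $\mathcal C_{N,V}$ be the class of smooth flows of speed at most $2$ that have strictly positive densities and are, at each time, within $W_1$-distance $1/V$ of a measure supported on at most $N$ points. For these flows, $\clr(\rho_t)$ is Lipschitz in time with values in every Sobolev space. They are therefore Bayes Hilbert paths, although their density bounds are not uniform over the class.

\begin{theorem}[The gain from feedback]
    \label{thm:prescribed}
    Let $\varepsilon\in(0,1)$ and $\eta=0$. There is $N=N(\varepsilon)$ such that the following hold for all large $V$ and all $t_0\in[1,T]$.
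    \begin{enumerate}
        \item[(i)] On $\mathcal C_{N,V}$, the universal rule has error at most $CN(\log V)^7/V$ at time $t_0$.
        \item[(ii)] For every trajectory of speed $V$ fixed in advance, there are $\rho^0,\rho^1\in\mathcal C_{N,V}$ with identical readings on $[0,T]$ and
        \[
            W_1(\rho^0_{t_0},\rho^1_{t_0})\ge V^{-1/d-\varepsilon}.
        \]
        \item[(iii)] Let $\delta_0\in[1/V,1/4]$. For every rule of speed $V$ whose width always stays at least $\delta_0$, there are $\rho^0,\rho^1\in\mathcal C_{N,V}$ with the same exact record and
        \[
            W_1(\rho^0_{t_0},\rho^1_{t_0})\ge\delta_0V^{-\varepsilon}.
        \]
    \end{enumerate}
\end{theorem}

\begin{proof}
    Part (i) follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:complexity}(i),(ii).

    For the other parts, take $\lambda=V^{-\varepsilon/2}$, $p=\lceil12/\varepsilon\rceil+1$, and $N=p+1$. In (ii), let $\ell=V^{-1/d}/16$. During the times $|t-t_0|\le\ell$, the sensor covers a track of length at most $2V\ell$. The points within $\ell$ of that track lie in at most $3V$ closed balls of radius $2\ell$. Their total volume is at most $3V(4\ell)^d<1$. Choose $x_0$ at distance greater than $\ell$ from the track. In (iii), let $\ell=\delta_0$ and choose any $x_0$.

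    Apply Definition~\ref{def:patterns} with $X_t\equiv x_0$, with $E=H$ the whole probability space, with $\tau=\ell$, and with $q$ a power of two in $[\lambda\ell/4,\lambda\ell/2]$. Each $\mu^i_t$ is supported on at most $N$ points, all within $\ell/4$ of $x_0$. Put $\varsigma=V^{-4}$ and
    \[
        \tilde\mu^i_t=(1-\varsigma)\,\mu^i_t*\bigl(\varsigma^{-d}\kappa(\cdot/\varsigma)\bigr)+\varsigma\,\d x .
    \]
    These flows are smooth and strictly positive, and their speed is at most $3/2$.

    The difference of their readings is $1-\varsigma$ times an average of the functions $e$ of Lemma~\ref{lem:patterns}, taken along translates of the trajectory. It therefore satisfies \eqref{eq:defect} wherever $\delta(t)\ge\ell/2$, since $\ell/2\ge q/\lambda$. In (iii), this covers all times. In (ii), the difference vanishes when $\delta(t)\le\ell/2$: either $|t-t_0|>\ell$ and the two flows agree, or the sensor meets neither smoothed pattern.

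    A prescribed trajectory is a special case of a rule. In both cases, Lemma~\ref{lem:escort} now gives flows $\rho^0,\rho^1$ with the same exact record. They satisfy $W_1(\rho^i_t,\mu^i_t)\le CV^{-4}$, so they belong to $\mathcal C_{N,V}$. Their distance at time $t_0$ is at least $\lambda\ell/4-CV^{-4}$, which proves both bounds for large $V$.
\end{proof}

\subsection{Finitely many sensors with one fixed kernel}

Theorem~\ref{thm:prescribed}(iii) uses the infinite smoothness of the kernel. With a spline kernel, a formation of sensors can produce readings of any width by changing its spacing.

\begin{proposition}[Recovery with a fixed kernel]
    Let $\eta=0$ and $w\in(0,1]$, and consider flows supported in $Q=[0,1/4]^d$. There is a nonnegative kernel in $C_c(\mathbb R^d)$, with support of diameter at most $Cw$, such that at most $Cw^{-d}$ sensors with this fixed kernel achieve the bound \eqref{eq:upper}. The sensors move under feedback in a bounded subset of $\mathbb R^d$, at speed at most $CV$. Neither their number nor their kernel depends on $V$ or on the flow.
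\end{proposition}

\begin{proof}
    The quartic B-spline $\beta$ is nonnegative, of class $C^3$, supported in $[0,5]$, and has integral one. It satisfies
    \[
        \beta(x)=\frac1{24}\sum_{i=0}^5(-1)^i\binom5i(x-i)_+^4,
        \qquad
        x_+^4=24\sum_{k\ge0}\binom{k+4}{4}\beta(x-k).
    \]
    The first identity is its definition. The second follows by inverting the fifth difference, and its sum is locally finite. Let $c_0=1/(6\sqrt d)$. The kernel $\kappa(x)=c_0^{-d}\prod_{l=1}^d\beta(x_l/c_0)$ satisfies all the requirements of Section~\ref{sec:upper}.

    Let $\kappa^w(x)=\prod_{l=1}^d\beta(x_l/w)$ and $Q'=[-1/4,1/2]^d$. In each coordinate, apply the first identity at scale $c_0\delta$ and the second at scale $w$. For $x\in Q$ and $y\in Q'$, this expresses $\kappa_{y,\delta}(x)$ as a linear combination of the functions
    \[
        \kappa^w(x-y-c_0\delta\,\mathbf i-w\,\mathbf k),
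        \qquad
        \mathbf i\in\{0,\dots,5\}^d,\quad\mathbf k\in\{0,\dots,\lfloor1/(2w)\rfloor\}^d,
    \]
    with coefficients independent of $x$. If $y$ lies outside the image of $Q'$ in the torus, then $\kappa_{y,\delta}$ vanishes on $Q$.

    Choose a Lipschitz map $P:\Omega\to\mathbb R^d$ that is the identity on $Q'$, and place sensors at the points $P(y(t))+c_0\delta(t)\mathbf i+w\mathbf k$. Their simultaneous readings determine $\G_t(\rho_t)$ exactly. They can therefore execute the universal rule.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Acharya and Mount(2024)]{AcharyaMount}
A.~Acharya and D.~M. Mount.
\newblock Evolving distributions under local motion.
\newblock arXiv:2409.11779, 2024.

\bibitem[Ambrosio et~al.(2008)]{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, second edition, 2008.

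\bibitem[Bredies and Fanzon(2020)]{BrediesFanzon}
K.~Bredies and S.~Fanzon.
\newblock An optimal transport approach for solving dynamic inverse problems in spaces of measures.
\newblock \emph{ESAIM: Mathematical Modelling and Numerical Analysis}, 54:2351--2382, 2020.

\bibitem[Donoho(1992)]{Donoho}
D.~L. Donoho.
\newblock Superresolution via sparsity constraints.
\newblock \emph{SIAM Journal on Mathematical Analysis}, 23:1309--1331, 1992.

\bibitem[Dudley(1969)]{Dudley}
R.~M. Dudley.
\newblock The speed of mean Glivenko--Cantelli convergence.
\newblock \emph{Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem[Frazier and Jawerth(1985)]{FrazierJawerth}
M.~Frazier and B.~Jawerth.
\newblock Decomposition of Besov spaces.
\newblock \emph{Indiana University Mathematics Journal}, 34:777--799, 1985.

\bibitem[Gal and Micchelli(1980)]{GalMicchelli}
S.~Gal and C.~A. Micchelli.
\newblock Optimal sequential and non-sequential procedures for evaluating a functional.
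\newblock \emph{Applicable Analysis}, 10:105--120, 1980.

\bibitem[Glaeser(1963)]{Glaeser}
G.~Glaeser.
\newblock Racine carr\'ee d'une fonction diff\'erentiable.
\newblock \emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.

\bibitem[Gr\"ochenig et~al.(2015)]{GrochenigEtAl}
K.~Gr\"ochenig, J.~L. Romero, J.~Unnikrishnan, and M.~Vetterli.
\newblock On minimal trajectories for mobile sampling of bandlimited fields.
\newblock \emph{Applied and Computational Harmonic Analysis}, 39:487--510, 2015.

\bibitem[Indyk and Price(2011)]{IndykPrice}
P.~Indyk and E.~Price.
\newblock K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance.
\newblock In \emph{ACM Symposium on Theory of Computing}, 2011. arXiv:1104.4674.

\bibitem[Krieg and Ullrich(2026)]{KriegUllrich}
D.~Krieg and M.~Ullrich.
\newblock Approximation of functions: Optimal sampling and complexity.
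\newblock arXiv:2602.02066, 2026.

\bibitem[Lisini(2007)]{Lisini}
S.~Lisini.
\newblock Characterization of absolutely continuous curves in Wasserstein spaces.
\newblock \emph{Calculus of Variations and Partial Differential Equations}, 28:85--120, 2007.

\bibitem[Mei et~al.(2022)]{MeiBruntonKutz}
J.~Mei, S.~L. Brunton, and J.~N. Kutz.
\newblock Mobile sensor path planning for Kalman filter spatiotemporal estimation.
\newblock arXiv:2212.08280, 2022.

\bibitem[Mis and de~Hoop(2026)]{MisDeHoop}
S.~D. Mis and M.~V. de~Hoop.
\newblock Measure flow path recovery in Bayes Hilbert spaces.
\newblock arXiv:2603.20329, 2026.

\bibitem[Mula et~al.(2026)]{MulaEtAl}
O.~Mula, C.~Pagliantini, and F.~Vismara.
\newblock Symplectic filtering of Hamiltonian dynamics with moving sensors.
\newblock arXiv:2609.35647, 2026.

\bibitem[Shirdhonkar and Jacobs(2008)]{ShirdhonkarJacobs}
S.~Shirdhonkar and D.~W. Jacobs.
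\newblock Approximate earth mover's distance in linear time.
\newblock In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2008.

\bibitem[Unnikrishnan and Vetterli(2013)]{UnnikrishnanVetterli}
J.~Unnikrishnan and M.~Vetterli.
\newblock Sampling and reconstruction of spatial fields using mobile sensors.
\newblock \emph{IEEE Transactions on Signal Processing}, 61:2328--2340, 2013.

\bibitem[Weed and Bach(2019)]{WeedBach}
J.~Weed and F.~Bach.
\newblock Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.
\newblock \emph{Bernoulli}, 25:2620--2648, 2019.

\bibitem[Wu and Yang(2020)]{WuYang}
Y.~Wu and P.~Yang.
\newblock Optimal estimation of Gaussian mixtures via denoised method of moments.
\newblock \emph{Annals of Statistics}, 48:1981--2007, 2020.

\end{thebibliography}

\end{document}
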